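# Certifying Text-Based Reserve Prices from Three Losing Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** Foster and Ødegaard (2026) use a language model to fit a generalized Pareto valuation tail, and hence a reserve price, to each auction listing. Their confidence intervals concern the reserve that the model implies. We ask what $T$ held-out auctions can establish about each listing's true optimal reserve when neither the text embedding nor the tail specification is trusted.

**Methodology/results.** We assume at least four bidders per listing, with independent private values from a common continuous distribution. That distribution and the unobserved bidder count may vary arbitrarily across listings. Fitted tail shapes lie in $[0,1/2]$, and reserves range up to a fixed multiple of the recommended markup. From the second-, third- and fourth-highest valuations we construct a finite-sample upper confidence bound on regret, of order $T^{-1/3}$ when the model is correct. Under an overlap condition, it gives intervals of length $O(T^{-1/6})$ for the optimal reserve of a randomly drawn listing. Neither rate can be improved, even if all valuations and bidder counts are observed. With only the second- and third-highest valuations, there are correct models of every positive shape in this range for which no valid bound tends to zero.

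**Managerial implications.** Two losing bids suffice to fit a pricing model, but verifying it can require a third. Once that bid is recorded, further bids do not improve the worst-case rate of verification.

## 1. Introduction

A seller with value $v_0$ who faces bidders with a regular valuation distribution $F$ should set a reserve solving

$$r^*-v_0=\frac{1-F(r^*)}{f(r^*)}$$

(Myerson 1981, Riley and Samuelson 1981). On a platform that sells one-of-a-kind objects, every listing has its own $F$, and each is auctioned only once.

Foster and Ødegaard (2026) predict the tail of $F$ from the listing's text. They train on the valuations of ranks $2,\dots,k$, using a conditional likelihood from which the number of bidders cancels. We call $k$ the *depth* of the data. Their intervals shrink at rate $T^{-1/2}$ and have a median width of 3.5% of the reserve. The target of those intervals is the true optimum if the embedding retains all relevant information and the tail is correctly specified. The authors note that inference without these two conditions would need further arguments.

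We determine how far such inference can go. A procedure must be valid whether or not the model is right, and we measure its precision when the model is right. The table gives the best worst-case orders under the assumptions of Section 3. The interval results also use an overlap condition, and the first row requires a positive fitted shape.

| Data from each auction | Upper bound on regret | Interval for the optimal reserve |
|---|---|---|
| Ranks 2 and 3 | does not shrink | does not shrink |
| Ranks 2, 3 and 4 | $T^{-1/3}$ | $T^{-1/6}$ |
| All valuations and the bidder count | $T^{-1/3}$ | $T^{-1/6}$ |

We make three contributions. First, we construct a market in which depth-three data exactly match a heavy-tailed model, although every listing has an exponential tail and almost every recommended reserve is wrong. Second, we show that depth four rules out such examples, and we turn this into a finite-sample certificate. The certificate needs no regularity of the true distributions and no knowledge of market size. Third, we prove matching lower bounds.

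Section 2 reviews related work. Section 3 develops the model and the statistic behind the certificate. Section 4 gives the rates, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Literature Review

Our question connects two literatures. The first studies what losing bids reveal. Athey and Haile (2002) derive testable restrictions from multiple order statistics, and Song (2004) removes the need to observe the bidder count. Kim and Lee (2014) use the same three ranks as we do to test the independent private values model. Passing a specification test, however, does not by itself bound the loss from misspecification.

Several papers allow unobserved heterogeneity. Mbakop (2021) and Luo and Xiao (2023) identify models with finitely many latent types, and Freyberger and Larsen (2022) identify a separable model. Aradillas-López et al. (2013) bound the profit from a common reserve when values are correlated. Recent work on statistical guarantees for reserves assumes a common valuation distribution, either directly (Marla et al. 2026) or after adjusting for covariates (Zincenko 2026). We leave heterogeneity unrestricted, and our benchmark is a seller who knows each listing's own distribution.

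The second literature is distribution-free inference. Barber (2020) shows that with one binary response per covariate value, valid intervals for a conditional probability generally cannot shrink. The work closest to ours is Johnson et al. (2024), who overcome this with two independent responses. The product of two residuals is unbiased for the squared prediction error, and Markov's inequality then gives an interval. We borrow both steps. Kania et al. (2025) find minimax rates for the related problem of testing homogeneity in binomial data.

Auctions add three difficulties. The largest response is never seen, so the product of residuals is unavailable. The number of responses is unknown. Finally, regret involves a separate maximization over a continuum of prices for each listing. We handle the first two with a cubic identity and the third with the classical method of dyadic chaining.

## 3. Model, Identification, and Estimation

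Fix $K\ge2$, $\alpha\in(0,1/4]$ and $T\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and $\alpha$ and may change between lines.

### 3.1 Valuations and the Fitted Tail

A listing has a type $\tau=(d,F,N)$, consisting of a description, a continuous distribution function and a bidder count $N\ge4$. Given $\tau$, valuations are $N$ independent draws from $F$, ordered as $V_{(1)}>V_{(2)}>\cdots$. Write $S=1-F$.

An *environment* $P$ is any law for $\tau$. The analyst has $T$ independent listings, and at depth $k$ observes $(d,V_{(2)},\dots,V_{(k)})$ for each.

A model trained on separate data, and now held fixed, assigns each description an inverse hazard $\psi+\xi v$ with $\xi\in[0,1/2]$. Given the known seller value $v_0=v_0(d)$, it recommends $\hat r=(v_0+\psi)/(1-\xi)$, which we assume exceeds $v_0$. We measure prices and valuations on the scale

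$$x=\frac{v-v_0}{\hat r-v_0}.$$

The seller's value is then $0$ and the recommended reserve is $1$. The fitted hazard and the fitted survival function, up to scale, are

$$h(x)=\frac1{1+\xi(x-1)},\qquad G(x)=[1+\xi(x-1)]^{-1/\xi}.$$

We set $G(x)=e^{1-x}$ when $\xi=0$, and $G(x)=\infty$ when the bracket is nonpositive. Uniformly in $\xi$,

$$G(0)\ge e,\qquad e^{1-K}\le G\le4\quad\text{and}\quad 1/K\le h\le2\quad\text{on }[0,K].\tag{1}$$

Let $\underline v$ be the lower end of the support of $F$. The *specification error* $\zeta(\tau)$ is the smallest $\zeta\in[0,\infty]$ such that

$$\left|\log\frac{S(x)}{G(x)}-\log\frac{S(y)}{G(y)}\right|\le\zeta\min\{|x-y|,1\}\qquad\text{for all }x,y\in(\underline v,K].$$

It is infinite if any of these logarithms is infinite. An environment is *correct* if $\zeta(\tau)=0$ almost surely. Correctness does not restrict $N$.

### 3.2 Inference Targets

With reserve $r$, the seller's net payoff is $\max\{V_{(2)},r\}\mathbf 1\{V_{(1)}>r\}$. The expected gain from replacing the recommendation by $r$ is

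$$\Gamma_\tau(r)=r\Pr(V_{(1)}>r\mid\tau)-\Pr(V_{(1)}>1\mid\tau)-\int_1^r\Pr(V_{(2)}>x\mid\tau)\,dx.\tag{2}$$

Let $r^*(\tau)$ be its smallest maximizer on $[0,K]$. The model's *regret* is

$$R(P)=\mathbb E\,\Gamma_\tau(r^*(\tau)).$$

The cap $K$ prevents listings too rare to be sampled from carrying unlimited regret.

A *certificate* is a statistic $U\ge0$ such that $\Pr(R(P)\le U)\ge1-\alpha$ in every environment.

To locate the optimal reserve, we also need the reserve to matter. Let

$$\pi(\tau)=\Pr(V_{(4)}\le0,\ V_{(1)}>1\mid\tau).$$

For $\omega>0$, an environment has *$\omega$-overlap* if $\Pr(\pi(\tau)<\omega)\le\alpha/3$. Consider an interval $I$ computed from the data and the description of a new listing $\tau_{T+1}$. It is *$\omega$-valid* if $\Pr(r^*(\tau_{T+1})\in I)\ge1-\alpha$ in every environment with $\omega$-overlap. This probability averages over both the data and the new listing.

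### 3.3 Identification of Specification Error

Condition on $\tau$ and on $V_{(4)}=w$. By the Markov property of order statistics (Arnold et al. 2008), the top three valuations are distributed as three ordered independent draws with survival function

$$s(x)=S(\max\{x,w\})/S(w).$$

When $G(w)<\infty$, define $g(x)=G(x)/G(w)$ and $D(x)=s(x)/g(x)$ for $x\ge w$. Then $D(w)=1$, and a correct model has $D=1$ on $[w,K]$.

We need a statistic whose mean is nonnegative for every listing, so that errors cannot cancel across listings. For $w\le y\le x$, put $\theta=G(x)/G(y)$ and

$$Z[y,x]=\frac1{g(x)^3}\times\begin{cases}0,&V_{(3)}\le y,\\ \theta^3,&y<V_{(3)}<V_{(2)}\le x,\\ \theta^3-\theta,&y<V_{(3)}\le x<V_{(2)},\\ (1-\theta)^2(2+\theta),&x<V_{(3)}.\end{cases}\tag{3}$$

**Lemma 1 (Cubic identity).** *If $G(w)<\infty$ and $w\le y\le x$, then*

$$\mathbb E\big[Z[y,x]\mid\tau,V_{(4)}=w\big]=\big(D(x)-D(y)\big)^2\big(2D(x)+D(y)\big).$$

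*Proof.* See Appendix A.

The second factor is chosen so that the expanded product has no term linear in $D(x)$. Such a term would require knowing whether the winner alone values the object above $x$.

**Proposition 1 (The depth needed to verify a model).**

*(i) If an environment has the same law of $(d,V_{(2)},V_{(3)},V_{(4)})$ as a correct environment, then it is correct.*

*(ii) Let the fitted shape be a constant $\xi\in(0,1/2]$, and let $m$ be an integer with $2\le m<2/\xi$. There are environments $P_0$ and $P_1$ with the same law of $(d,V_{(2)},V_{(3)})$ such that:*

- *in both, $N\ge m+2$ and $N$ is independent of $F$;*
- *$P_0$ is correct;*
- *under $P_1$, each $F$ is a shifted exponential distribution whose rate $\beta$ is independent of $d$ and gamma distributed with shape $2/\xi-m$.*

*Proof.* See Appendix A.

Part (ii) builds on the classical representation of a Pareto law as a gamma mixture of exponentials (Harris 1968). The added step is a choice of bidder-count distributions that matches the entire joint law of the two bids.

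For an illustration, take $\xi=1/7$, close to the median estimate of 0.143 in Foster and Ødegaard (2026), and take $m=13$. Every auction has at least 15 bidders, and depth-three data agree exactly with the fitted heavy tail. Yet under $P_1$ every listing has shape zero. The unconstrained optimal markups are $1/\beta$, and their upper quartile is $\log4/\log(4/3)\approx4.8$ times their lower quartile.

### 3.4 The Audit Score

We combine the statistics (3) into one score $Y$ per auction. Fix $\varepsilon\in(0,1]$ and put

$$w=V_{(4)},\qquad a=\max\{1,w\},\qquad\lambda=G(a)/G(w).$$

Here $\lambda$ is the fitted probability that a valuation above $w$ exceeds the recommended reserve. If $w\ge K$, set $Y=0$. If $w<K$ and $\lambda<\varepsilon$, set $Y=\mathbf 1\{V_{(2)}>0\}/\varepsilon$.

In the remaining case, let $J\ge0$ be the largest integer with $4^J\le\lambda/\varepsilon$. Define nested windows

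$$W_j=\{x\in[\max\{w,0\},K]:|x-a|\le K2^{-j}\},\qquad j=0,\dots,J.$$

Let $\mathcal I_{j,l}$ divide $W_j$ into $2^l$ cells of equal length, and set

$$Z_j=\sum_{l=0}^{2J}2^{l/4}\sum_{[y,x]\in\mathcal I_{j,l}}Z[y,x],\qquad Y=\lambda\Big(Z[w,a]+\sum_{j=0}^J4^jZ_j\Big).\tag{4}$$

Narrow windows receive more weight because a small error is enough to make a nearby price better than the recommendation.

**Lemma 2 (The score bounds the gain from repricing).** *There are positive constants $c_*,C_*$, depending only on $K$, such that for every type $\tau$ and every $r\in[0,K]$,*

$$\Gamma_\tau(r)+c_*\pi(\tau)(r-1)^2\le C_*\big(\varepsilon+\mathbb E[Y\mid\tau]\big).$$

**Lemma 3 (Moments of the score).** *The bound $|Y|\le C\varepsilon^{-2}$ always holds. If $\zeta(\tau)\le1$, then*

$$\mathbb E[Y^2\mid\tau]\le C/\varepsilon,\qquad\mathbb E[Y\mid\tau]\le C\big(\varepsilon+\zeta(\tau)^2\log(2/\varepsilon)\big).$$

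*Proofs.* See Appendix A.

The right side of Lemma 2 does not involve $r$. We can therefore evaluate the left side at each listing's unknown optimum before averaging.

## 4. Results

We first show that depth three is insufficient. We then construct a certificate at depth four and show that no richer bid data improve its rate.

### 4.1 Two Losing Bids

**Proposition 2 (No consistent certificate at depth three).** *Let the fitted shape be a constant $\xi\in(0,1/2]$. There are a correct environment $P_0$ and constants $c_\xi,\omega_\xi>0$, depending on $(\xi,K,\alpha)$ but not on $T$, with the following properties. Every depth-three certificate has $\mathbb E_{P_0}U\ge c_\xi$. For $\omega\le\omega_\xi$, the environment $P_0$ has $\omega$-overlap, and every $\omega$-valid depth-three interval has $\mathbb E_{P_0}|I|\ge c_\xi$.*

*Proof.* See Appendix A.

The proof uses only the environments of Proposition 1(ii). The conclusion therefore holds even if every listing is known to have a generalized Pareto distribution.

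### 4.2 Three Losing Bids

Take $\varepsilon=T^{-1/3}$ and compute $X_t=C_*(\varepsilon+Y_t)$ for each auction. Let $\bar X$ and $\hat\sigma^2$ be the sample mean and the unbiased sample variance. Let $M=C\varepsilon^{-2}$ be the bound on $|X_t|$ given by Lemma 3. Define

$$U=\left[\bar X+\sqrt{\frac{2\hat\sigma^2\log(6/\alpha)}T}+\frac{14M\log(6/\alpha)}{3(T-1)}\right]_+,\qquad I=\left\{r:(r-1)^2\le\frac{3U}{c_*\alpha\omega}\right\}.\tag{5}$$

**Proposition 3 (Certification at depth four).** *The statistic $U$ is a certificate, and $I$ is $\omega$-valid. If $\zeta(\tau)\le1$ almost surely, then*

$$\mathbb EU\le C\big(T^{-1/3}+\mathbb E[\zeta^2]\log T\big),\qquad\mathbb E|I|\le C\omega^{-1/2}\big(T^{-1/3}+\mathbb E[\zeta^2]\log T\big)^{1/2}.$$

*In particular, $\mathbb EU\le CT^{-1/3}$ and $\mathbb E|I|\le C\omega^{-1/2}T^{-1/6}$ in every correct environment.*

*Proof.* See Appendix A.

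The condition on $\zeta$ affects precision only, and validity holds however wrong the model is. The regret bound is uniform over market sizes, including markets in which the reserve is rarely met.

### 4.3 The Limit with Complete Data

**Proposition 4 (Matching lower bounds).** *Let the fitted shape be a constant $\xi\in[0,1/2]$, and fix $n\ge4$ and $\omega\le1/11$. There is a correct environment $P_0$ with $N=n$ and $\omega$-overlap in which every certificate and every $\omega$-valid interval satisfy*

$$\mathbb E_{P_0}U\ge cT^{-1/3},\qquad\mathbb E_{P_0}|I|\ge cT^{-1/6}.$$

*This holds even if all $n$ valuations are observed. It also holds if validity is required only when $N=n$ and every $F$ has a smooth density on its support and a strictly increasing virtual valuation.*

*Proof.* See Appendix A.

The construction raises or lowers each listing's hazard by order $\delta$ near the recommended reserve, within a window of width $\delta$. Optimal reserves move by order $\delta$, and regret is of order $\delta^2$. The two directions cancel to first order in the data, so detecting them takes order $\delta^{-6}$ auctions.

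## 5. Conclusion

Foster and Ødegaard (2026) extend Song's likelihood beyond depth three in order to use more bids. The fourth-highest bid has a further use, since it allows the fitted reserves to be verified without assuming that the embedding is sufficient. This verification cannot keep the parametric rate. Under overlap, the best worst-case interval length is of order $T^{-1/6}$.

Four restrictions limit these findings. First, we maintain symmetric independent private values within a listing and treat the retained bids as valuations. If only some auctions reach depth four, the results apply to those auctions provided that retention is independent of valuations given the type. Second, coverage is an average over listings. Third, Proposition 4 uses distributions outside the generalized Pareto family, so it does not give the rate when that family is imposed on every listing. Fourth, we have not optimized the constants or applied the certificate to data, and we make no claim about its numerical size in existing samples.

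## Appendix A. Proofs

### Proof of Lemma 1

Definition (3) can be written as

$$g(x)^3Z[y,x]=\theta^3\mathbf 1\{V_{(3)}>y\}-\theta\,\mathbf 1\{y<V_{(3)}\le x<V_{(2)}\}+(2-3\theta)\mathbf 1\{V_{(3)}>x\}.$$

The three events have conditional probabilities $s(y)^3$, $3s(x)^2(s(y)-s(x))$ and $s(x)^3$. The right side therefore has mean

$$\theta^3s(y)^3-3\theta s(x)^2s(y)+2s(x)^3.$$

Dividing by $g(x)^3$ gives $D(y)^3-3D(x)^2D(y)+2D(x)^3$, which factors as claimed. ∎

### Proof of Proposition 1

*Part (i).* In a correct environment, $G(V_{(4)})<\infty$ almost surely. For each rational $x\le K$, consider the bounded statistic that equals $g(x)^3Z[V_{(4)},x]$ when $V_{(4)}<x$ and zero otherwise. By Lemma 1, its mean in a correct environment is zero.

Both facts carry over to any environment with the same observable law. The statistic's conditional mean is nonnegative, so $D(x)=1$ almost surely on $\{V_{(4)}<x\}$. By continuity, for almost every $\tau$, the ratio $S/G$ is a positive constant on $[w,K]$ for almost every value $w<K$ of $V_{(4)}$. The support of $V_{(4)}$ extends down to $\underline v$, so $\zeta(\tau)=0$.

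*Part (ii).* All supports start at $-1/2$. Write $y=x+1/2$ and $\sigma=1-3\xi/2$, and define

$$S_0(y)=(1+\xi y/\sigma)^{-1/\xi},\qquad S_\beta(y)=e^{-\beta y},\qquad y\ge0,\ \beta>0.$$

The function $S_0$ is proportional to $G$. The corresponding quantile functions are $\sigma[(1-u)^{-\xi}-1]/\xi$ and $-\log(1-u)/\beta$. Each is a power series with nonnegative coefficients and no constant term.

For either quantile function $Q$, write $Q(u)^m=\sum_{j\ge m}b_ju^j$. Give the bidder count the law

$$\Pr(N=j+2)=\frac{b_j}{(j+1)(j+2)z},\qquad z=\int_0^1Q(u)^m(1-u)\,du=\int_0^\infty y^mS(y)f(y)\,dy.$$

The normalizer $z_0$ for $S_0$ is finite because $m<2/\xi$. For $S_\beta$, both $b_j$ and $z_\beta$ are proportional to $\beta^{-m}$, so the law of $N$ does not depend on $\beta$.

Given $N=n$, the second- and third-highest valuations have density

$$n(n-1)(n-2)S(y_2)f(y_2)f(y_3)F(y_3)^{n-3},\qquad y_2>y_3>0.$$

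Average over $N$ and use the derivative of the identity $\sum_jb_jF(y)^j=y^m$. The resulting density is

$$z^{-1}\,m\,y_3^{m-1}S(y_2)f(y_2).\tag{A.1}$$

Let $\mu$ be the gamma law with shape $2/\xi$ and rate $2\sigma/\xi$. Its Laplace transform gives $S_0^2=\int S_\beta^2\,d\mu$. Hence $S_0f_0=\int S_\beta f_\beta\,d\mu$ and $z_0=\int z_\beta\,d\mu$.

Let $P_0$ use $S_0$ for every listing. Let $P_1$ draw $\beta$ from $(z_\beta/z_0)\,d\mu$, independently of $d$. This is the gamma law with shape $2/\xi-m$ and the same rate. Averaging (A.1) over $\beta$ gives exactly (A.1) for $S_0$. ∎

### Proof of Lemma 2

Condition on $(\tau,w)$ and write $\bar Y=\mathbb E[Y\mid\tau,w]$. Put $A(t)=1-(1-t)^3$ and $B(t)=3t^2-2t^3$. The conditional version of (2) is

$$\gamma(r)=rA(s(r))-A(s(1))-\int_1^rB(s(x))\,dx.$$

Since $\pi(\tau)\le3\,\mathbb E[\mathbf 1\{w\le0\}s(1)\mid\tau]$, it suffices to find $c_0\in(0,1]$ such that

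$$L:=\gamma(r)+c_0\mathbf 1\{w\le0\}s(1)(r-1)^2\le C(\varepsilon+\bar Y).\tag{A.2}$$

All reserves at or below $w$ give the same payoff. Thus $L=0$ when $w\ge K$. When $w<K$, we may assume $r\ge w$, and

$$\gamma(r)=\Phi(s):=rA(s(r))-aA(s(a))-\int_a^rB(s(x))\,dx.$$

Payoffs at two reserves in $[0,K]$ differ by at most $K$, and they agree unless $V_{(1)}>0$. Hence

$$L\le Cs(0).\tag{A.3}$$

If $\lambda<\varepsilon$, then $\bar Y=B(s(0))/\varepsilon\ge s(0)^2/\varepsilon$. So $s(0)\le\varepsilon+\bar Y$, which proves (A.2).

From now on assume $\lambda\ge\varepsilon$. By (1), $c\lambda\le g\le C\lambda$ on $W_0=[\max\{w,0\},K]$. Define

$$b=D(a),\qquad o_j=\sup_{W_j}|D-b|,\qquad q=(b-1)^2(2b+1),\qquad q_j=\mathbb E[Z_j\mid\tau,w].$$

Lemma 1 gives $q_j\ge0$ and $\bar Y=\lambda(q+\sum_j4^jq_j)$.

*Step 1: Chaining.* We show that

$$o_j^2\max\{b,o_j\}\le C(q_j+16^{-J}b^3).\tag{A.4}$$

Let $H=D^{3/2}$. By the mean value theorem and Lemma 1,

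$$(H(x)-H(y))^2\le\tfrac94\,\mathbb E\big[Z[y,x]\mid\tau,w\big].$$

Let $\Delta_l$ be the largest absolute increment of $H$ across a cell of $\mathcal I_{j,l}$. Call the endpoints of the cells of $\mathcal I_{j,2J}$ the grid. Every grid point is reached from the left end of $W_j$ by crossing at most one cell of each level. The oscillation $O$ of $H$ on the grid is therefore at most $2\sum_l\Delta_l$. By Cauchy–Schwarz,

$$O^2\le4\Big(\sum_l2^{-l/4}\Big)\Big(\sum_l2^{l/4}\Delta_l^2\Big)\le Cq_j.$$

Let $[y,x]$ be a finest cell, so that $x-y\le K4^{-J}$. Put $\rho=\exp(3K4^{-J})\le1+C4^{-J}$. Because $s$ is nonincreasing and $|(\log g)'|\le2$, we have $H(x)/\rho\le H\le\rho H(y)$ throughout the cell.

If $H_{\min}$ is the minimum over the grid, it follows that $H_{\min}/\rho\le H\le\rho(H_{\min}+O)$ on $W_j$. In particular, $H_{\min}\le\rho b^{3/2}$. The oscillation of $H$ on $W_j$ is thus at most $C(O+4^{-J}b^{3/2})$. Finally,

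$$|D^{3/2}-b^{3/2}|\ge|D-b|\max\{D,b\}^{1/2}\ge|D-b|\max\{b,|D-b|\}^{1/2},$$

which proves (A.4).

*Step 2: The case $b\notin[1/2,2]$.* Here $q\ge c(1+b)^3$. By (A.4), $o_0\le1+o_0^3\le C(q+q_0)$. Then (A.3) gives

$$L\le C\lambda(b+o_0)\le C\lambda(q+q_0)\le C\bar Y.$$

*Step 3: The case $b\in[1/2,2]$.* Put $\eta=|r-a|$. If $\eta=0$ then $L=0$, so assume $\eta>0$. Let $j\le J$ be the largest index with $r\in W_j$, and let $I_r\subseteq W_j$ be the interval between $a$ and $r$. Define

$$\tilde s=bg,\qquad u=\max_{I_r}|1-\tilde s|,\qquad\Delta=\max_{I_r}|s-\tilde s|\le C\lambda o_j.$$

Both $\tilde s$ and $-\tilde s'$ lie between $c\lambda$ and $C\lambda$ on $I_r$. The lower bound on the slope gives $u\ge c\lambda\eta$. The upper bound then shows that $|1-\tilde s|\ge u/2$ on a subinterval of $I_r$ of length at least $c\eta$.

We have $A(t)-B(t)=3t(1-t)^2$ and $A'(t)=3(1-t)^2$. These are polynomial identities, so they apply even where $\tilde s>1$. Also $1-xh(x)=-(1-\xi)(x-1)h(x)$, and $r<a$ is possible only when $a=1$. Differentiating $\Phi(\tilde s)$ in $r$ and integrating from $a$ therefore gives

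$$\Phi(\tilde s)=-3(1-\xi)\int_{I_r}\tilde s\,(1-\tilde s)^2\,h\,|x-1|\,dx\le-c_1\lambda u^2\eta^2.\tag{A.5}$$

Since $B'(t)=6t(1-t)$, the mean value theorem gives

$$|\Phi(s)-\Phi(\tilde s)|\le C\big[(u+\Delta)^2+\eta(\lambda+\Delta)(u+\Delta)\big]\Delta.\tag{A.6}$$

The bracket is always at most $C$, because $s$ and $\tilde s$ are bounded.

Suppose first that $o_j\le c_2\eta^2$, where $c_2\le1$ is a constant to be chosen. Then $\Delta\le Cc_2\lambda\eta^2\le C\min\{u,\lambda\}$. Since $\lambda\eta\le Cu$, the bracket in (A.6) is at most $Cu^2$. For $c_2$ small enough, (A.5) and (A.6) give

$$\gamma(r)\le-\tfrac12c_1\lambda u^2\eta^2.$$

If $w\le0$, then $a=1$ and $s(1)=\tilde s(1)\le2\lambda\le2/e$, so $u\ge1-2/e$. A small enough $c_0$ therefore makes $L\le0$ for every $w$.

Suppose instead that $o_j>c_2\eta^2$. Then (A.5) and (A.6) give $L\le C\lambda o_j+2\lambda\eta^2\le C\lambda o_j$. If $j<J$, then $\eta>K2^{-j-1}$, so $o_j\le C4^jo_j^2$. If $j=J$, we use $o_J\le4^{-J}+4^Jo_J^2$. By (A.4), $o_j^2\le C(q_j+16^{-J})$. In both cases,

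$$L\le C\lambda(4^{-J}+4^jq_j)\le C(\varepsilon+\bar Y),$$

because $\lambda4^{-J}<4\varepsilon$. This proves (A.2). ∎

### Proof of Lemma 3

Condition on $(\tau,w)$ with $w<K$, since otherwise $Y=0$. If $\zeta\le1$, then on $[w,K]$,

$$e^{-1}\le D\le e,\qquad|D(x)-D(y)|\le e\zeta\min\{|x-y|,1\}.\tag{A.7}$$

In that case $s=Dg$ is bounded by $C\lambda$ and is $C\lambda$-Lipschitz on $[\max\{w,0\},K]$.

If $\lambda<\varepsilon$, then $|Y|\le1/\varepsilon$. When also $\zeta\le1$, the event $V_{(2)}>0$ has probability at most $3s(0)^2\le C\varepsilon^2$. All three claims follow in this case.

Now let $\lambda\ge\varepsilon$. The cells of $\mathcal I_{j,l}$ have length $\ell\le2K2^{-j-l}$, and each has $1-\theta\le2\ell$. Define three events:

- $E_1$: $V_{(2)}$ and $V_{(3)}$ lie in the same cell;
- $E_2$: $V_{(3)}\in W_j$;
- $E_3$: $V_{(3)}>\min W_j$.

By (3),

$$\Big|\sum_{\mathcal I_{j,l}}Z[y,x]\Big|\le C\lambda^{-3}\big(\mathbf 1_{E_1}+\ell\,\mathbf 1_{E_2}+2^l\ell^2\,\mathbf 1_{E_3}\big).\tag{A.8}$$

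*Range.* Both (A.8) and $|Z[w,a]|$ are at most $C\lambda^{-3}$. Hence

$$|Y|\le C\lambda^{-2}4^J2^{J/2}\le C\lambda^{-2}(\lambda/\varepsilon)^{5/4}\le C\varepsilon^{-2}.$$

*Second moment.* Let $\zeta\le1$. Each of the three draws falls in a given cell with probability at most $C\lambda\ell$, and exceeds $\min W_j$ with probability at most $C\lambda$. Thus

$$\Pr(E_1)\le C\lambda^32^l\ell^2,\qquad\Pr(E_2)\le C\lambda^32^l\ell,\qquad\Pr(E_3)\le C\lambda^3.$$

The sum in (A.8) therefore has second moment at most $C\lambda^{-3}2^l\ell^2\le C\lambda^{-3}4^{-j}2^{-l}$. Minkowski's inequality gives $\|Z_j\|_2\le C\lambda^{-3/2}2^{-j}$.

For $Z[w,a]$ we have $\theta=g(a)=\lambda$. Its three possible nonzero values are bounded in absolute value by $1$, $\lambda^{-2}$ and $2\lambda^{-3}$. They occur with probabilities at most $1$, $C\lambda^2$ and $C\lambda^3$. So $\|Z[w,a]\|_2\le C\lambda^{-3/2}$, and (4) gives

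$$\|Y\|_2\le C\lambda^{-1/2}2^J\le C\varepsilon^{-1/2}.$$

*Mean.* With $q$ and $q_j$ as in the proof of Lemma 2, Lemma 1 and (A.7) give $q\le C\zeta^2$ and

$$q_j\le C\zeta^2\sum_l2^{l/4}\,2^l\,4^{-j-l}\le C\zeta^24^{-j}.$$

Hence $\bar Y\le C\zeta^2(J+2)\le C\zeta^2\log(2/\varepsilon)$. Averaging over $w$ completes the proof. ∎

### Proof of Proposition 2

Take the environments of Proposition 1(ii) with $m=2$. Under $P_1$,

$$\Gamma_\tau'(r)=NF(r)^{N-1}S(r)(1-\beta r).$$

So $r^*=\min\{1/\beta,K\}$, and $R(P_1)>0$. The data have the same law under both environments. Every certificate therefore has $\mathbb E_{P_0}U\ge(1-\alpha)R(P_1)$.

In both environments $\pi(\tau)>0$ almost surely, so both have $\omega$-overlap for small $\omega$. Under $P_1$, the gamma variable $\beta$ has mean $(1-\xi)/\sigma\ge1$ and shape at least $2$. Cantelli's inequality gives

$$\Pr(\beta\le1/K)\le\Pr(\beta\le\mathbb E\beta/2)\le2/3.$$

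Thus the law of $r^*$ has no atom larger than $2/3$. There is then an $\ell>0$ such that each interval of length at most $\ell$ contains $r^*$ with probability at most $0.7$.

The new listing's $r^*$ is independent of $I$. Coverage of at least $3/4$ therefore forces $\Pr(|I|>\ell)\ge1/6$ under $P_1$, and hence under $P_0$. ∎

### Proof of Proposition 3

Let $\mu=\mathbb EX_t>0$. Evaluating Lemma 2 at $r^*(\tau)$ and averaging gives

$$R(P)+c_*\,\mathbb E\big[\pi(\tau)(r^*(\tau)-1)^2\big]\le\mu.\tag{A.9}$$

Both terms on the left are nonnegative.

We use Theorem 4 of Maurer and Pontil (2009). It states that for $T\ge2$ independent, identically distributed variables in $[0,1]$ with unbiased sample variance $\hat\sigma^2$, with probability at least $1-\delta$ the population mean exceeds the sample mean by at most

$$\sqrt{\frac{2\hat\sigma^2\log(2/\delta)}T}+\frac{7\log(2/\delta)}{3(T-1)}.$$

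Rescaling to $[-M,M]$ and taking $\delta=\alpha/3$ gives $\Pr(\mu>U)\le\alpha/3$. By (A.9), $U$ is a certificate.

The interval can miss $r^*(\tau_{T+1})$ only if

$$\mu>U,\qquad\text{or}\qquad\pi(\tau_{T+1})<\omega,\qquad\text{or}\qquad\pi(\tau_{T+1})\big(r^*(\tau_{T+1})-1\big)^2>\frac{3\mu}{c_*\alpha}.$$

Under $\omega$-overlap each event has probability at most $\alpha/3$, the last by (A.9) and Markov's inequality. So $I$ is $\omega$-valid.

Finally, Jensen's inequality gives $\mathbb EU\le\mu+C\sqrt{\mathbb EX_t^2/T}+CM/T$. If $\zeta\le1$ almost surely, Lemma 3 bounds this by

$$C\Big(\varepsilon+\mathbb E[\zeta^2]\log(2/\varepsilon)+(\varepsilon T)^{-1/2}+(\varepsilon^2T)^{-1}\Big).$$

Substituting $\varepsilon=T^{-1/3}$ proves the bound on $\mathbb EU$. Another application of Jensen's inequality gives the bound on $\mathbb E|I|$. ∎

### Proof of Proposition 4

We use the standard method of comparing one distribution with a mixture over random signs (Ingster and Suslina 2003).

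*Construction.* Under $P_0$, let $N=n$ and $S_0=\min\{1,G/(4n)\}$. This environment is correct. Fix a smooth function $\chi$ supported in $[-1/2,1/2]$ with $\chi(0)=0$ and $\chi'(0)=1$. For $\delta=T^{-1/6}$ and a small constant $\kappa>0$, define

$$G_\pm(x)=G(x)\pm\kappa\delta^2\chi\Big(\frac{x-1}\delta\Big),\qquad S_\pm=\min\{1,G_\pm/(4n)\}.$$

Under $P_1$, each listing has $N=n$ and receives $S_+$ or $S_-$ with equal probability, independently of $d$.

The perturbation and its first two derivatives are $O(\kappa)$, uniformly in $\delta\le1$. The virtual valuation of $G$ has slope $1-\xi\in[1/2,1]$. For small $\kappa$, both $S_\pm$ therefore have smooth positive densities on their supports. Their virtual valuations $\phi_\pm=x+G_\pm/G_\pm'$ have slopes in $[1/4,2]$.

All three distributions have $S(1)=1/(4n)$ and $S(0)\le1/n$. Hence $\pi(\tau)\ge nS(1)F(0)^{n-1}\ge1/(4e)>1/11$, and both environments have $\omega$-overlap.

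*Separation.* We have $\phi_\pm(1)=1-1/(1\mp\kappa\delta)$. For small $\kappa$, the zeros $r_\pm$ of $\phi_\pm$ lie in $[1/2,3/2]$ and satisfy

$$r_+\ge1+\kappa\delta/4,\qquad r_-\le1-\kappa\delta/4.$$

Differentiating (2) gives $\Gamma_\tau'=-nF^{n-1}f\phi_\pm$, and $nF^{n-1}f\ge c$ on $[0,K]$. So $r_\pm$ are the optimal reserves, and $R(P_1)\ge c\kappa^2\delta^2$.

*Indistinguishability.* Write $f_\pm=f_0(1\pm\varphi)$. Then $\int\varphi f_0=0$ and $\nu:=\int\varphi^2f_0\le C\kappa^2\delta^3/n$. For all $n$ valuations of one auction, the likelihood ratio of $P_1$ to $P_0$ has second moment under $P_0$ equal to

$$\tfrac12\big[(1+\nu)^n+(1-\nu)^n\big]\le\cosh(n\nu)\le\exp(C\kappa^4\delta^6).$$

For $T$ auctions the second moment is at most $\exp(C\kappa^4)$. A small enough $\kappa$, independent of $n$, $\xi$ and $T$, makes the total variation distance between the two data laws at most $1/8$.

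*The bounds.* A certificate has $U\ge R(P_1)$ with probability at least $3/4$ under $P_1$, and so with probability at least $5/8$ under $P_0$. This gives $\mathbb E_{P_0}U\ge c\delta^2$.

Under $P_1$, the new listing's sign is independent of $I$. Validity gives $\Pr(r_+\in I)+\Pr(r_-\in I)\ge3/2$. So $I$ contains both points with probability at least $1/2$ under $P_1$, and at least $3/8$ under $P_0$. This gives $\mathbb E_{P_0}|I|\ge c\delta$. ∎

### A.1 When the Description Determines the Distribution

Foster and Ødegaard (2026) take $F$ to be a function of $d$. Propositions 2 and 4 continue to hold under this restriction if descriptions can have an atomless law.

To see this, divide the descriptions into $H$ cells of equal probability, and draw the rate $\beta$ or the sign once per cell. Each realization is an environment in which $d$ determines $F$. Averaged over realizations, the law of $T+1$ listings is within $(T+1)^2/H$ of its law under $P_1$ in total variation, because the two agree when no cell repeats.

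As $H\to\infty$, the regret and the share of listings with $\pi(\tau)<\omega$ converge in probability to their values under $P_1$. That share is zero in Proposition 4 and can be taken strictly below $\alpha/3$ in Proposition 2. A procedure valid in the restricted class is therefore valid under $P_1$, which is all that the proofs use.
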